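# WHEN IS A SPARSE QUASIMONOTONE OPERATOR PSEUDOMONOTONE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous operators that are quasimonotone on the whole of $\mathbb R^m$ or $\ell_2$ and whose coordinates interact along a graph. Let $\Delta$ be the supremum of the graph distances between components that are not identically zero. If $\Delta=\infty$, the operator is monotone. On $\mathbb R^m$, a $C^\infty$ operator with $\Delta\ge4$ is pseudomonotone. The latter statement fails for $\Delta=3$, and for every finite $k$ it fails for Lipschitz $C^k$ operators on every finite connected graph with an edge. For real-analytic operators without zero components we determine exactly which Jacobian sparsity patterns force pseudomonotonicity. In the positive cases, the two-step inertial Tseng method with its usual parameters converges weakly whenever a solution exists and the operator is uniformly continuous on bounded sets. No hypothesis on the zeros of the operator is needed.

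*Mathematics Subject Classification (2020):* 47H05, 47J20, 49J40, 26B25.

*Key words:* Quasimonotone operators, pseudomonotonicity, sparsity, Debreu–Koopmans theorem, Tseng extragradient method.

## 1. Introduction.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$ be continuous. The variational inequality problem (VIP) and its dual ask for $x^*\in C$ such that, respectively,

$$\langle Fx^*,z-x^*\rangle\ge0\quad\forall z\in C,\qquad\qquad \langle Fz,z-x^*\rangle\ge0\quad\forall z\in C. \tag{1}$$

Their solution sets are denoted by $S$ and $S_D$. One always has $S_D\subset S$, with equality if $F$ is pseudomonotone. For a quasimonotone operator, zeros of $F$ may lie in $S\setminus S_D$.

These zeros are a standing difficulty for Tseng's method [12],

$$y_n=P_C(x_n-\lambda_nFx_n),\qquad x_{n+1}=y_n-\lambda_n(Fy_n-Fx_n).$$

Liu and Yang [9] assumed that there are finitely many of them. Wang, Liu and Yang [13] replaced finiteness by a separation condition. Mewomo, Nwokoye and Okeke [10] added two inertial terms and an Armijo search, and treated uniformly continuous operators that are quasimonotone on all of $H$. Their convergence theorem, like the later one of Peng, Luo and Adamu [11], assumes that $F$ has no zero in $C$. This excludes every problem with an interior solution.

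The three test problems of [10] suggest a question. The first has a zero in $S\setminus S_D$, but it is scalar. The third acts on $\ell_2$, but only one of its components is nonzero. The second is a tridiagonal polynomial operator of arbitrary dimension, but it turns out to be strongly monotone on its feasible set (Remark 7.4). Is this an accident? *Can an operator with many sparsely interacting coordinates be quasimonotone on $H$ without being pseudomonotone, or monotone?*

The closest earlier results concern variables that do not interact. Debreu and Koopmans [5] proved that in a quasiconvex sum of nonconstant functions of separate variables, at most one summand is nonconvex; see also [4], and [8] for recent work on star quasiconvex functions. Crouzeix and Hassouni [2] developed the analogous theory for separable quasimonotone operators. In our terms, these results treat disconnected interaction graphs. We know of no corresponding results for connected ones.

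Let $F$ be continuous and quasimonotone on $H=\mathbb R^m$ or $\ell_2$, and let $\Delta$ be as in the abstract. Our contributions are the following.

(i) If $\Delta=\infty$, then $F$ is monotone. If $4\le\Delta<\infty$ and $F$ is $L$-Lipschitz, then $F+L\tan^2\!\big(\frac{\pi}{4(\Delta-2)}\big)I$ is monotone. The constant is optimal in the pointwise form of this estimate (Theorem 4.3, Example 7.1).

(ii) If $H=\mathbb R^m$, $F$ is $C^\infty$ and $\Delta\ge4$, then $F$ is pseudomonotone (Theorem 5.2). One cannot replace $4$ by $3$. Nor can one replace $C^\infty$ by any $C^k$, however large $\Delta<\infty$ is (Examples 7.2 and 7.3).

(iii) For real-analytic operators on $\mathbb R^m$, $m\ge2$, without zero components, a sparsity pattern containing the diagonal permits failure of pseudomonotonicity exactly when it contains a full block $A\times A^c$, with $A$ and $A^c$ nonempty (Theorem 5.3).

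(iv) Suppose $\Delta=\infty$, or that (ii) or (iii) gives pseudomonotonicity. Then the method of [10] converges weakly as soon as $S\neq\emptyset$ and $F$ is uniformly continuous on bounded sets (Theorem 6.2).

For example, take tridiagonal operators on $\mathbb R^m$ whose graph is a path and which have no zero component. Quasimonotonicity implies pseudomonotonicity exactly for $m\ge4$ in the analytic class, exactly for $m\ge5$ in the class $C^\infty$, and for no $m$ in the class $C^k$.

## 2. Preliminaries.

Throughout, $H=\ell_2(V)$ with $V$ finite or countable, $\{e_i\}$ is the standard basis, and $F=(h_i)_{i\in V}:H\to H$ is continuous. For $A\subset V$, we write $H_A$ for the closed span of $\{e_i:i\in A\}$.

**Definition 2.1.** ([7]) The operator $F$ is said to be, if the stated condition holds for all $x,y\in H$:

(i) *monotone*: $\langle Fx-Fy,x-y\rangle\ge0$;

(ii) *pseudomonotone*: $\langle Fy,x-y\rangle\ge0\implies\langle Fx,x-y\rangle\ge0$;

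(iii) *quasimonotone*: $\langle Fy,x-y\rangle>0\implies\langle Fx,x-y\rangle\ge0$.

A zero $z$ of $F$ is *spurious* if $\langle Fu,z-u\rangle>0$ for some $u\in H$, called a *witness*.

**Definition 2.2.** The component $h_i$ is *independent of* $x_j$ if $h_i(x+se_j)=h_i(x)$ for all $x$ and $s$. Otherwise it *depends on* $x_j$.

(i) In the *interaction graph*, distinct indices $i,j$ are adjacent if $h_i$ depends on $x_j$ or $h_j$ depends on $x_i$. The set $N[j]$ consists of $j$ and its neighbours. By continuity, $h_j(x)$ is determined by the coordinates of $x$ in $N[j]$.

(ii) $\Delta=\sup\{\operatorname{dist}(j,k):h_j\not\equiv0,\ h_k\not\equiv0\}$, where the graph distance between different connected components is $\infty$. For $F\equiv0$ we put $\Delta=0$.

(iii) $F$ is *monotone along* $A$ if $\langle F(x+v)-Fx,v\rangle\ge0$ for all $x\in H$ and $v\in H_A$.

(iv) A *full cut* is a partition $V=A\cup T$ into nonempty sets such that $h_a$ depends on $x_t$ for all $a\in A$ and $t\in T$.

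We use two elementary facts. The first is the *line test*. The operator $F$ is quasimonotone if and only if no function

$$\varphi(t)=\langle F(x+tv),v\rangle \tag{2}$$

satisfies $\varphi(t_1)>0>\varphi(t_2)$ with $t_1<t_2$. If a $C^1$ function does so, then $\varphi'\le0$ at its first and at its last zero in $(t_1,t_2)$.

Second, suppose that $\Psi\in C^2$ is locally a sum of squares of nonnegative convex functions. Then $\sqrt\Psi$ is locally convex, and so

$$(\partial_v\Psi)^2\le2\Psi\,\partial_v^2\Psi. \tag{3}$$

Part (a) of the next lemma is well known; see [3, 6] for statements of this kind.

**Lemma 2.3.** *Let $F$ be quasimonotone.*

*(a) $F$ is pseudomonotone if and only if it has no spurious zero.*

*(b) If $z$ is a spurious zero with witness $u$, there is $r>0$ such that all zeros within distance $r$ of $z$ are spurious and*

$$\langle Fy,z-u\rangle\ge r\|Fy\|\qquad\text{whenever }\|y-z\|\le r. \tag{4}$$

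*Proof.* (a) Suppose $Fy\ne0$ and $\langle Fy,x-y\rangle\ge0$. Apply quasimonotonicity to $y$ and $x+tFy$, and let $t\downarrow0$. This gives $\langle Fx,x-y\rangle\ge0$. So pseudomonotonicity can fail only at a zero $y$, and failure there means that $y$ is spurious.

(b) Choose $r$ such that $\langle Fu',y-u'\rangle>0$ whenever $\|y-z\|\le r$ and $\|u'-u\|\le2r$. Then $\langle Fy,y-u'\rangle\ge0$. Taking $u'=u+y-z+rw$, with $w$ an arbitrary unit vector, gives (4). □

**Lemma 2.4.** *Let $F$ be quasimonotone and $C^\infty$ on $\mathbb R^m$. Let $z$ be a spurious zero at which the Taylor series of $F$ is nonzero, and let $P$ be its nonzero homogeneous term of lowest degree $n$. Then:*

*(a) $n$ is even, so $F'(z)=0$, and $q(v):=\langle P(v),v\rangle\not\equiv0$;*

*(b) there are $i$ and $c>0$ such that $\|Fy\|\le c|h_i(y)|$ near $z$.*

*Proof.* (a) By (4), $\langle P(v),z-u\rangle\ge r\|P(v)\|$ for all $v$. If $n$ were odd, using $\pm v$ would give $P\equiv0$. If $\|v-(z-u)\|<r$ and $P(v)\ne0$, the same inequality gives $q(v)>0$.

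(b) Let $\nu$ be a limit of $Fy_k/\|Fy_k\|$ along some sequence $y_k\to z$ with $Fy_k\ne0$. Suppose $q(v)>0$. For small $\delta>0$, the point $u'=z-\delta v$ satisfies

$$\langle Fu',z-u'\rangle=\delta^{n+1}(q(v)+o(1))>0.$$

Hence $\langle Fy_k,y_k-u'\rangle\ge0$ for large $k$, and $\langle\nu,v\rangle\ge0$.

Since $q$ is odd and is nonzero on a dense set, any two such limits satisfy $\langle\nu,v\rangle\langle\nu',v\rangle\ge0$ for all $v$. The choice $v=\nu-\nu'$ gives $\nu=\nu'$. Any $i$ with $\nu_i\ne0$ now works. □

## 3. Assumptions and method.

The following assumptions are needed only for the convergence result of Section 6.

**Assumption 3.1.**

(i) $S\ne\emptyset$.

(ii) $F$ is quasimonotone on $H$ and uniformly continuous on bounded sets.

(iii) One of the following holds:

- (a) $\Delta=\infty$;
- (b) $H=\mathbb R^m$, $F$ is $C^\infty$, and $\Delta\ge4$;
- (c) $H=\mathbb R^m$ with $m\ge2$, and $F$ is real-analytic with no zero component and no full cut.

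**Assumption 3.2.** ([10]) The parameters satisfy $\gamma>0$, $l,\mu\in(0,1)$, and

(a) $0\le\theta<\frac{1-\mu}{3+\mu}$;

(b) $\max\Big\{2\theta\frac{1+\mu}{1-\mu}-(1-\theta),\ \frac12\Big[\theta(1+\mu)-\frac{(1-\mu)(1-\theta)^2}{1+\theta}\Big]\Big\}<\beta\le0$;

(c) $2\theta^2\mu-(1-3\theta)+\mu(1-\theta)-\beta(4\theta+3-\mu)+2\mu\beta^2<0$.

**Algorithm 3.3.** ([10]) Start from any $x_{-1},x_0,x_1\in H$.

**Step 1:** Put $w_n=x_n+\theta(x_n-x_{n-1})+\beta(x_{n-1}-x_{n-2})$. Take the largest $\lambda_n\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y_n=P_C(w_n-\lambda_nFw_n)$ satisfies

$$\lambda_n\|Fw_n-Fy_n\|\le\mu\|w_n-y_n\|.$$

Stop if $y_n=w_n$, since then $y_n\in S$.

**Step 2:** Put $x_{n+1}=y_n-\lambda_n(Fy_n-Fw_n)$ and repeat.

**Remark 3.4.** Condition (iii) takes the place of the hypotheses in [10] that $F\ne0$ on $C$ and that $\|F(\cdot)\|$ is sequentially weakly lower semicontinuous on $C$. It also lets us assume $S\ne\emptyset$ instead of $S_D\ne\emptyset$. It does not involve $C$ or the location of the zeros.

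## 4. Monotonicity analysis.

In this section $F$ is quasimonotone. The first lemma is a whole-line version of the phenomenon found in [2, 5]. The second makes it usable when a component vanishes on large sets.

**Lemma 4.1.** *Suppose $A\cap N[j]=\emptyset$ and $h_j\not\equiv0$ on the line $x+\mathbb Re_j$. Then $\langle F(x+v)-Fx,v\rangle\ge0$ for all $v\in H_A$.*

*Proof.* Put $a=\langle Fx,v\rangle$, $b=\langle F(x+v),v\rangle$ and $g(s)=h_j(x+se_j)=h_j(x+v+se_j)$. Quasimonotonicity at the points $x+se_j$ and $x+v+te_j$ reads

$$a+g(s)(t-s)>0\implies b+g(t)(t-s)\ge0. \tag{5}$$

Suppose $a>b$. Taking $s=t$ excludes $a>0>b$. Replacing $(x,v)$ by $(x+v,-v)$ changes $(a,b)$ into $(-b,-a)$, so we may assume $0\ge a>b$.

Fix $\alpha\in(-a,-b)$ and $s_0$ with $g(s_0)\ne0$, and define $s_{n+1}=s_n+\alpha/g(s_n)$. By (5),

$$g(s_{n+1})/g(s_n)\ge-b/\alpha>1.$$

Thus $|g(s_n)|$ grows geometrically, and consequently $\{s_n\}$ converges. This contradicts the continuity of $g$. □

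**Lemma 4.2.** *If $h_j\not\equiv0$, $h_k\not\equiv0$ and $\operatorname{dist}(j,k)\ge4$, then $F$ is monotone along $V\setminus N[j]$.*

*Proof.* We first show that $F$ is monotone along $N[j]$. For $v\in H_{N[j]}$, the number $\langle F(x+v)-Fx,v\rangle$ involves only coordinates within distance $2$ of $j$. We may therefore alter the coordinates of $x$ in $N[k]$ so that $h_k(x)\ne0$. Lemma 4.1, with $k$ in place of $j$, shows that the number is nonnegative.

By Lemma 4.1 and continuity, it remains to show that the points $x$ with $h_j\not\equiv0$ on $x+\mathbb Re_j$ are dense. Suppose instead that $h_j=0$ on $B(x,r)+\mathbb Re_j$ for some open ball $B(x,r)$. Monotonicity along $N[j]$ gives

$$s\,h_j(x+v)\le\langle F(x+v),v\rangle-\langle F(x+se_j),v\rangle,\qquad s\in\mathbb R,\ v\in H_{N[j]}. \tag{6}$$

For $\|v\|<r$ the left side is zero. Using $\pm v$ and scaling, we see that $s\mapsto\langle F(x+se_j),v\rangle$ is bounded for every $v\in H_{N[j]}$. Letting $s\to\pm\infty$ in (6) gives $h_j(x+v)=0$ for all such $v$. Hence $h_j\equiv0$, a contradiction. □

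**Theorem 4.3.** *Let $F$ be continuous and quasimonotone on $H$.*

*(a) If $\Delta=\infty$, then $F$ is monotone.*

*(b) Let $4\le\Delta<\infty$ and $\tau_\Delta=\tan^2\frac{\pi}{4(\Delta-2)}$. If $H=\mathbb R^m$ and $F$ is $C^1$, the symmetric part $J$ of the Jacobian satisfies, at every point,*

$$\lambda_{\min}(J)\ge-\tau_\Delta\,\lambda_{\max}(J). \tag{7}$$

*(c) If $4\le\Delta<\infty$ and $F$ is $L$-Lipschitz, then $F+\tau_\Delta LI$ is monotone.*

*Proof.* (a) By density, it suffices to prove monotonicity along each finite set $A$. The pairing $\langle F(x+v)-Fx,v\rangle$ splits over the connected components of the graph. So we may assume that distances within $A$ are at most some finite $d$.

Choose nonzero components $h_j,h_k$ with $\operatorname{dist}(j,k)\ge d+4$. Then $A$ misses $N[j]$ or $N[k]$, and Lemma 4.2 applies.

(b) We use a discrete form of IMS localization [1]. Choose nonzero components $h_j,h_k$ with $\operatorname{dist}(j,k)=\Delta$, and put

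$$r_i=\min\{\max\{\operatorname{dist}(i,j)-1,0\},\Delta-2\},\qquad\delta=\frac{\pi}{2(\Delta-2)}.$$

Let $X,Y,\Sigma$ be the diagonal matrices with entries $\sin\delta r_i$, $\cos\delta r_i$ and $(-1)^{r_i}$. The entries of $X$ vanish on $N[j]$ and those of $Y$ vanish on $N[k]$. By Lemma 4.2, $XJX$ and $YJY$ are positive semidefinite.

The $(a,b)$ entry of their sum is $J_{ab}\cos\delta(r_a-r_b)$, and $J_{ab}=0$ if $|r_a-r_b|>1$. Therefore

$$0\preceq XJX+YJY=\tfrac{1+\cos\delta}{2}J+\tfrac{1-\cos\delta}{2}\Sigma J\Sigma.$$

Testing with an eigenvector for $\lambda_{\min}(J)$ gives (7), since $\frac{1-\cos\delta}{1+\cos\delta}=\tau_\Delta$.

(c) Fix $x$ and a finite set $A$, and mollify the map $v\mapsto P_{H_A}F(x+v)$ on $H_A$. Mollification preserves the Lipschitz bound, independence of variables, and monotonicity along $A\setminus N[j]$ and $A\setminus N[k]$. The calculation in (b) gives $J\succeq-\tau_\Delta LI$ for the mollified map. Integrate along segments, remove the mollification, and use density. □

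In particular, a continuous banded quasimonotone operator on $\ell_2(\mathbb N)$ with infinitely many nonzero components is monotone.

## 5. Pseudomonotonicity.

Here $H=\mathbb R^m$. In the smooth case we show that a spurious zero can be chosen of finite order, and then that finite order is impossible.

**Lemma 5.1.** *Let $F$ be quasimonotone and monotone along every set of at most two indices. If $F$ is not pseudomonotone, there are a spurious zero $z$ and an integer $N$ such that $\|Fy\|$ is not $O(\|y-z\|^N)$ as $y\to z$.*

*Proof.* Take a spurious zero with witness $u$, and replace it by the zero nearest to $u$ on the segment joining them. The point $u$ is still a witness. After a translation, $z=0$ and $F(tu)\ne0$ for $0<t\le1$.

Take $r$ from (4). For $\|y\|\le r$ and $Fy\ne0$, the vector $Fy/\|Fy\|$ lies in the compact set

$$\mathcal N=\{\nu:\|\nu\|=1,\ \langle\nu,u\rangle\le-r\}.$$

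Let $B_t$ be the closed ball with centre $tu$ and radius $tr/2$. Call a vector *sparse* if it has at most two nonzero coordinates.

*Claim.* There are $c,\vartheta\in(0,1)$ such that every $(y,\nu)\in B_1\times\mathcal N$ admits $t\in(0,\vartheta]$ and a sparse $v\ne0$ with $y+v\in B_t$ and $\langle\nu,v\rangle\ge c\|v\|$.

By compactness, it suffices to find for each pair some $t\in(0,1)$ and a sparse $v$ with $y+v\in\operatorname{int}B_t$ and $\langle\nu,v\rangle>0$. Put $\xi=y-u$.

**Case 1:** $\xi=\sigma\nu$ with $0\le\sigma\le r/2$. We show that $y\in\operatorname{int}B_{1-\delta}$ for small $\delta>0$. This is clear if $\sigma<r/2$. If $\sigma=r/2$, then

$$\|y-(1-\delta)u\|^2-(1-\delta)^2r^2/4\le-\delta r^2/2+O(\delta^2)<0.$$

A short multiple $v$ of a coordinate vector with $\langle\nu,v\rangle>0$ now works.

**Case 2:** $\xi$ is not a nonnegative multiple of $\nu$. Then some sparse $v$ satisfies $\langle\nu,v\rangle>0>\langle\xi,v\rangle$. Indeed, if $\xi$ and $\nu$ are independent, use a nonzero $2\times2$ minor; otherwise use a single coordinate. After shortening $v$ we have $y+v\in\operatorname{int}B_1$, and hence $y+v\in\operatorname{int}B_t$ for $t$ close to $1$. The claim is proved.

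Choose $t_0\in(0,1]$ such that $B_t\subset\{\|y\|\le r\}$ for $t\le t_0$, and put $y_0=t_0u$. Given $y_k\in B_{t_k}$ with $Fy_k\ne0$, apply the claim to $(y_k/t_k,\,Fy_k/\|Fy_k\|)$. We obtain $y_{k+1}=y_k+t_kv\in B_{t_{k+1}}$ with $t_{k+1}\le\vartheta t_k$. Since $v$ is sparse,

$$\|Fy_{k+1}\|\,\|v\|\ge\langle Fy_{k+1},v\rangle\ge\langle Fy_k,v\rangle\ge c\|Fy_k\|\,\|v\|.$$

Thus $\|Fy_k\|\ge c^k\|Fy_0\|$, while $\|y_k\|=O(\vartheta^k)$. Any $N$ with $\vartheta^N<c$ has the required property. □

**Theorem 5.2.** *A quasimonotone $C^\infty$ operator on $\mathbb R^m$ with $\Delta\ge4$ is pseudomonotone.*

*Proof.* Choose nonzero components $h_j,h_k$ with $\operatorname{dist}(j,k)\ge4$. A single index, or a pair of adjacent indices, cannot meet both $N[j]$ and $N[k]$. By Lemma 4.2, $F$ is monotone along it. For a nonadjacent pair, the pairing splits into two one-index terms. So $F$ is monotone along every set of at most two indices.

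Suppose $F$ is not pseudomonotone. Lemma 5.1 gives a spurious zero $z$ with nonzero Taylor series. Its lowest term

$$P(v)=\lim_{t\downarrow0}t^{-n}F(z+tv)$$

is also monotone along every set of at most two indices. Hence the symmetric part $J(v)$ of $P'(v)$ has positive semidefinite $2\times2$ principal submatrices.

By Lemma 2.4(a), $n$ is even, so $J(-v)=-J(v)$. All these submatrices therefore vanish, and $J\equiv0$. Euler's identity gives $n\langle P(v),v\rangle=\langle J(v)v,v\rangle=0$ for all $v$, contrary to Lemma 2.4(a). □

For analytic operators we obtain an exact answer, which also covers nonsymmetric patterns.

**Theorem 5.3.** *Let $m\ge2$.*

*(a) Let $F$ be real-analytic and quasimonotone on $\mathbb R^m$, with no identically zero component. If $F$ is not pseudomonotone, then it has a full cut.*

*(b) For every partition $V=A\cup T$ into nonempty sets, there is a quasimonotone polynomial operator, with no zero component, that is not pseudomonotone and whose only off-diagonal dependences are those of $h_a$ on $x_t$ for $a\in A$, $t\in T$.*

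*Proof.* (a) Let $z$ be a spurious zero. Choose $A$ maximal such that $F=0$ on $z+H_A$. Clearly $A\ne V$.

**Case 1:** $A=\emptyset$. Take $i$ from Lemma 2.4(b). Suppose $h_i$ is independent of some $x_t$. Then $F(z+se_t)=0$ for small $s$, and hence for all $s$, contrary to maximality. So $(\{i\},V\setminus\{i\})$ is a full cut.

**Case 2:** $A\ne\emptyset$. The points of $z+H_A$ near $z$ are spurious zeros, so $F'=0$ at those points by Lemma 2.4(a). By analyticity, $F'=0$ on all of $z+H_A$.

Suppose that $j\in A$, $t\notin A$, and $h_j$ is independent of $x_t$. Then $h_j$ and $\nabla h_j$ vanish on $W=z+H_{A\cup\{t\}}$. By maximality there is $y\in W$ with $Fy\ne0$. Put $y_s=y+se_j\in W$.

Let $\langle Fy,v\rangle>0$ and $\delta>0$. Since $h_j(y)=0$, we have $\langle Fy,y_s+\delta v-y\rangle>0$. By quasimonotonicity, and because $h_j$ vanishes to second order at $y_s$,

$$0\le\langle F(y_s+\delta v),se_j+\delta v\rangle=\delta\langle Fy_s,v\rangle+O(\delta^2).$$

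Thus $\langle Fy_s,v\rangle\ge0$ for every such $v$. It follows that $Fy_s=c(s)Fy$ with $c(s)\ge0$. The function $c$ is analytic and $c(0)=1$, so $c(s)>0$ outside a discrete set.

Now let $x$ lie in the open half-space $\langle Fy,x-y\rangle>0$. Whenever $c(s)>0$ we have $\langle Fy_s,x-y_s\rangle>0$, and therefore

$$\langle Fx,x-y\rangle\ge s\,h_j(x).$$

Letting $s\to\pm\infty$ gives $h_j(x)=0$. By analyticity $h_j\equiv0$, a contradiction. Hence $(A,V\setminus A)$ is a full cut.

(b) Choose an even integer $K\ge\max\{|T|,2\}$ and set

$$\rho=\sum_{t\in T}x_t^K,\qquad h_t=x_t^{K+1}\ \ (t\in T),\qquad h_a=\rho\,(x_a+1)\ \ (a\in A).$$

Then $F=\rho\,\Phi$, where $\Phi_a=x_a+1$ and $\Phi_t=x_t^{K+1}/\rho$. We put $\Phi_t=0$ where $\rho=0$, which makes $\Phi$ continuous. Since $\rho\ge0$, quasimonotonicity of $F$ will follow from monotonicity of $\Phi$.

By continuity and homogeneity, it suffices to examine the Jacobian of $(\Phi_t)_{t\in T}$ where $\rho=1$ and all $x_t\ne0$. Put

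$$w_t=x_t^{K/2}v_t,\qquad \xi_t=x_t^{K/2+1},\qquad \eta_t=x_t^{K/2-1},$$

so that $\langle\xi,\eta\rangle=1$. The quadratic form of the Jacobian at $v$ is

$$(K+1)\|w\|^2-K\langle\xi,w\rangle\langle\eta,w\rangle\ge\Big(K+1-\tfrac K2\big(1+\|\xi\|\|\eta\|\big)\Big)\|w\|^2. \tag{8}$$

Let $p_t=x_t^K$ and $\epsilon=2/K\le1$. Using $\cosh(\epsilon s)-1\le\epsilon^2(\cosh s-1)$, we get

$$\|\xi\|^2\|\eta\|^2=\sum_{t,t'}p_tp_{t'}\cosh\Big(\epsilon\log\frac{p_t}{p_{t'}}\Big)\le1+\frac{\epsilon^2}{2}\sum_{t,t'}(p_t-p_{t'})^2\le1+\epsilon^2|T|\le(1+\epsilon)^2.$$

So (8) is nonnegative. Finally, $0$ is a spurious zero, with the witness given by $u_a=-\frac12$ and $u_t=\frac14$. □

**Remark 5.4.** A full cut forces some vertex to have degree at least $m/2$. Thus an analytic quasimonotone operator on $\mathbb R^m$, $m\ge2$, without zero components is pseudomonotone if every coordinate interacts with fewer than $m/2$ others. If the graph is a path, a full cut is possible only for $m\le3$.

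## 6. Convergence analysis.

The next lemma collects [10, Lemmas 4.1 and 4.2, (42)–(46)]. It is stated there for uniformly continuous $F$, but the proofs use only continuity.

**Lemma 6.1.** *Let $F$ be continuous, let $S_D\ne\emptyset$, and let Assumption 3.2 hold. Then the search in Algorithm 3.3 terminates. If the algorithm does not stop, then $\{x_n\}$ is bounded, the quantities $\|x_{n+1}-x_n\|$, $\|w_n-x_n\|$ and $\|w_n-y_n\|$ tend to zero, and for each $p\in S_D$ the limit*

$$\lim_{n\to\infty}\big(\|x_n-p\|^2-\theta\|x_{n-1}-p\|^2-\beta\|x_{n-2}-p\|^2\big) \tag{9}$$

*exists.*

**Theorem 6.2.** *Under Assumptions 3.1 and 3.2 we have $S=S_D$, and Algorithm 3.3 either stops at a solution or converges weakly to one.*

*Proof.* By Theorems 4.3, 5.2 and 5.3, $F$ is pseudomonotone. Hence $S_D=S\ne\emptyset$ and Lemma 6.1 applies. The rest follows the standard argument, as in [10].

Let $\sigma_n=\min\{\gamma,\lambda_n/l\}$ and $t_n=P_C(w_n-\sigma_nFw_n)$. The function $\sigma\mapsto\|w-P_C(w-\sigma Fw)\|/\sigma$ is nonincreasing [10, Lemma 2.7]. Therefore $\|w_n-t_n\|\le\|w_n-y_n\|/l\to0$, and so $\|Fw_n-Ft_n\|\to0$. Either $\lambda_n=\gamma$ or the step $\sigma_n$ was rejected, so

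$$\frac{\|w_n-t_n\|}{\sigma_n}\le\max\Big\{\frac{\|w_n-y_n\|}{\gamma},\ \frac{\|Fw_n-Ft_n\|}{\mu}\Big\}\to0.$$

The projection inequality for $t_n$ now gives

$$\liminf_{n\to\infty}\langle Ft_n,x-t_n\rangle\ge0\qquad\forall x\in C. \tag{10}$$

Let $p$ be a weak cluster point of $\{x_n\}$. It is also one of $\{t_n\}$, so $p\in C$. In case (a) of Assumption 3.1(iii), $F$ is monotone and (10) gives $p\in S_D$. In cases (b) and (c), $H$ is finite-dimensional and (10) gives $p\in S=S_D$.

Let $p'$ be another weak cluster point. Subtracting the limits (9) for $p$ and $p'$ shows that $\langle x_n-\theta x_{n-1}-\beta x_{n-2},p-p'\rangle$ converges. Evaluating the limit along the two subsequences gives $(1-\theta-\beta)\|p-p'\|^2=0$. Since $1-\theta-\beta>0$, we have $p=p'$. □

## 7. Examples.

We now show that the hypotheses and the constant above are sharp. The use of (3) to offset a nonmonotone term is the convexity-index idea of [4, 5].

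**Example 7.1.** *The constant in (7) is optimal, and no finite $\Delta\ge4$ forces monotonicity.*

Let $V=\{0,\dots,\Delta\}$ and $n=\Delta-2\ge2$. Let $Q$ be the symmetric matrix whose only nonzero entries link consecutive indices in $\{1,\dots,\Delta-1\}$. The first and last links equal $1/\sqrt2$ and the others equal $1/2$. This is the Jacobi matrix of the reflecting random walk, so its extreme eigenvalues are $\pm1$.

Deleting an index in $\{1,\dots,\Delta-1\}$ leaves zero blocks and Chebyshev blocks of sizes $n'\le n$, whose largest eigenvalues are $\cos\frac{\pi}{2n'}$. Fix $c\in(\cos\frac\pi{2n},1)$ and put $M=cI-Q$. Each such deletion makes $M$ positive definite. By interlacing, $M$ is positive definite on $\xi^\perp$, where $\xi$ is a unit eigenvector for the eigenvalue $c-1$. Define $F=\nabla f$, where

$$f(x)=\tfrac12\langle Mx,x\rangle+\Lambda\langle\xi,x\rangle+\sum_{i=0}^{\Delta-1}(x_i^2+x_{i+1}^2)^2.$$

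The $i$th quartic term contributes at least $4(x_i^2+x_{i+1}^2)(v_i^2+v_{i+1}^2)$ to $\partial_v^2f$. Hence $\nabla^2f\succeq M$ everywhere, and $\nabla^2f\succ0$ outside a ball that does not depend on $\Lambda$. Inside that ball, $\nabla f=\Lambda\xi+O(1)$. So for large $\Lambda$ the Hessian is positive definite on $(\nabla f)^\perp$ at every point, and the line test shows that $F$ is quasimonotone.

The graph is the path on $V$. At the origin $\lambda_{\min}/\lambda_{\max}=-(1-c)/(1+c)$, which tends to $-\tau_\Delta$ as $c\downarrow\cos\frac\pi{2n}$.

**Example 7.2.** *Theorem 5.2 fails for $\Delta=3$.*

Let $\chi(t)=t^2\exp(-t^{-1/6})$ for $t>0$ and $\chi(t)=0$ for $t\le0$. With $\tau=t^{-1/6}$ we have $(\sqrt\chi)'=e^{-\tau/2}(1+\tau/12)$, which increases with $t$. So $\sqrt\chi$ is convex and nondecreasing. Let $\rho(s)=\epsilon e^{-1/s^2}$ and $\rho(0)=0$, with $\epsilon>0$ small. On $\mathbb R^4$ put

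$$\ell_1=x_1^2+x_2^2-4,\qquad\ell_2=x_3^2+x_4^2-4,\qquad\Psi=\chi(\ell_1)+\chi(\ell_2),$$

$$Fx=\nabla\Psi(x)+\rho(x_3)\,(0,\ x_2-1,\ x_3,\ 0).$$

This operator is $C^\infty$, its graph is a path, and $\Delta=3$. The origin is a spurious zero with witness $(0,\frac12,\frac14,0)$.

To prove quasimonotonicity, put $w=(x_2-1)v_2+x_3v_3$. The function (2) satisfies

$$\varphi=\partial_v\Psi+\rho w,\qquad\varphi'=\partial_v^2\Psi+\rho\,(v_2^2+v_3^2)+\rho'v_3w.$$

If $v_3=0$, then $\varphi'\ge0$. Let $v_3\ne0$. We show that $\varphi'>0$ at each zero of $\varphi$ where $x_3\ne0$. Put $\sigma=x_3^{-2}$, so that $|\rho'|=2\sigma^{3/2}\rho$.

**Case 1:** $\Psi\le\rho/(4\sigma^3)$. Since $\partial_v\Psi=-\rho w$, inequality (3) gives $\partial_v^2\Psi\ge2\sigma^3\rho w^2$. Hence

$$\varphi'\ge\rho\big(2\sigma^3w^2-2\sigma^{3/2}|v_3w|+v_3^2\big)>0.$$

**Case 2:** $\Psi>\rho/(4\sigma^3)$. Then $\ell=\max\{\ell_1,\ell_2\}$ is positive and $\chi(\ell)>\rho/(8\sigma^3)$. Using $x_3\rho'\ge0$, we have for $i=2$ or $i=3$

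$$\varphi'\ge2\chi'(\ell)v_i^2+\rho\,(v_2^2+v_3^2)-2\rho\sigma^{3/2}|x_2-1||v_2v_3|.$$

As $(x_2-1)^2\le2(\ell+5)$, the right side is positive provided that

$$\chi'(\ell)\ge(\ell+5)\rho\sigma^3=(\ell+5)\,\epsilon\sigma^3e^{-\sigma}. \tag{11}$$

Put $\tau=\ell^{-1/6}$ and $\tau_0=2\cdot10^4$. Then $\chi'(\ell)\ge2\ell e^{-\tau}$ and $\chi'(\ell)\ge\tau^7\chi(\ell)/6$. Note that $\ell+5<6$ when $\tau>\tau_0$.

- If $\tau\le\tau_0$, then $\chi'(\ell)/(\ell+5)$ is bounded below by a positive constant. So (11) holds for small $\epsilon$.
- If $\tau>\tau_0$ and $\sigma\ge2\tau$, then $\chi'(\ell)\ge2\sigma^{-6}e^{-\sigma/2}$. Again (11) holds for small $\epsilon$, uniformly in $\sigma$.
- If $\tau>\tau_0$ and $\sigma<2\tau$, then $6\rho\sigma^3<48\sigma^6\chi(\ell)<3072\,\tau^6\chi(\ell)\le\chi'(\ell)$.

Now suppose $\varphi(t_1)>0>\varphi(t_2)$ with $t_1<t_2$. By the line test, $\varphi$ has a zero in between at which $x_3=0$, and there $\partial_v\Psi=0$. By convexity, $\partial_v\Psi\le0$ at $t_1$ and $\partial_v\Psi\ge0$ at $t_2$. Hence $w(t_1)>0>w(t_2)$. This is impossible, because $w'=v_2^2+v_3^2>0$.

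**Example 7.3.** *Let $k\ge1$ be finite and let $G$ be a connected graph on $m\ge2$ vertices. There is a Lipschitz, $C^k$, quasimonotone gradient on $\mathbb R^m$, with interaction graph $G$ and no zero component, that is not pseudomonotone.*

Let $p=k+2$. Choose a convex $\chi\in C^{p-1}(\mathbb R)$ that equals $t_+^p$ for $t\le20$ and is affine for $t\ge21$. Put $g(s)=\chi(s_+^2)$. There is a constant $c$ such that $g''(s)\le c\min\{s,1\}^{2p-2}$ for $s>0$.

Let $\omega$ be the number of ordered pairs $(i,j)$ of adjacent vertices. Put $B=2\omega(20^p+1)$, and let $\kappa\ge8m$ be large. For each such pair define the convex quadratics

$$q_{ij}=x_i^2+\kappa^2(x_i-x_j)^2,\qquad\ell_{ij}=\kappa^2\big(x_i^2+x_j^2-x_i+\kappa(x_i-x_j)\big).$$

Finally, set

$$\Psi=\sum_{(i,j)}\big(\chi(q_{ij})+\chi(\ell_{ij})\big),\qquad f=\Psi-Bg(x_1),\qquad F=\nabla f.$$

The operator $F$ is $C^k$. It is Lipschitz because $\chi'$ is bounded and each quadratic is coercive in $(x_i,x_j)$. We have $F0=0$, and $f(s,\dots,s)=(\omega-B)s^{2p}$ for $0<s<\frac12$. So $0$ is spurious with witness $u=(\frac14,\dots,\frac14)$. Also $\partial_i\partial_jf(u)<0$ on every edge, so the graph is $G$ and no component is zero.

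We apply the line test. The function (2) is nondecreasing if $v_1=0$, and also on the part of any line where $x_1\le0$. It therefore suffices to show that $\varphi'>0$ at every zero of $\varphi$ with $v_1=1$ and $s:=x_1>0$.

Put $\hat s=\min\{s,1\}$. Call an edge *good* if $\ell_{ij},\ell_{ji}\le\hat s^2$, and *bad* otherwise. Let $W$ be the set of vertices joined to vertex $1$ by good edges, including $1$ itself.

If $s\ge1$, then $\ell_{1j}+\ell_{j1}\ge\frac78\kappa^2>2$ for every neighbour $j$ of $1$, so $W=\{1\}$.

If $s<1$, consider a good edge with $|x_i-s|\le s/2$. The two defining inequalities give $\kappa(x_i-x_j)\le2s$ and $(\kappa-1)(x_j-x_i)\le2s$. Hence $|x_i-x_j|\le4s/\kappa\le s/(2m)$. By induction along shortest good paths, $|x_i-s|\le s/2$ throughout $W$, and

$$s^2/4\le q_{ij}<20s^2\qquad\text{on good edges in }W. \tag{12}$$

**Case 1:** all edges are good. Then $s<1$, and near $x$ we have $\Psi=\sum\big(q_{ij}^p+(\ell_{ij})_+^p\big)$. By (12), $\Psi(x)\le Bs^{2p}/2$. At a zero of $\varphi$ we have $\partial_v\Psi=2pBs^{2p-1}$, so (3) gives

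$$\partial_v^2\Psi\ge4p^2Bs^{2p-2}>2p(2p-1)Bs^{2p-2}=Bg''(s).$$

**Case 2:** some edge is bad. Since $G$ is connected, some bad edge has an endpoint $i\in W$. It contributes at least $2p\kappa^2\hat s^{2p-2}v_i^2$ to $\partial_v^2\Psi$. By (12), each edge $\{a,b\}$ of a shortest good path from $1$ to $i$ contributes at least $2p\kappa^2(\hat s/2)^{2p-2}(v_a-v_b)^2$. Since $v_1=1$, the Cauchy–Schwarz inequality gives

$$\partial_v^2\Psi\ge\frac{2p\kappa^2}{m}\Big(\frac{\hat s}{2}\Big)^{2p-2}>Bc\,\hat s^{2p-2}\ge Bg''(s)$$

for large $\kappa$, because $B$ and $c$ do not depend on $\kappa$.

In both cases $\varphi'>0$, so $F$ is quasimonotone.

**Remark 7.4.** We return to the test problems of [10]. Examples 6.1 and 6.3 there have $\Delta=0$. In Example 6.2, $C=[0,1]^m$, $x_0=x_{m+1}=0$, and

$$h_i=x_{i-1}^2+x_i^2+x_{i-1}x_i+x_ix_{i+1}-2x_{i-1}+4x_i+x_{i+1}-1.$$

This operator is not quasimonotone on $\mathbb R^m$, since $h_1(-5e_1)>0>h_1(0)$. On $C$, its symmetric Jacobian is tridiagonal, with diagonal entries at least $4$ and off-diagonal entries of modulus at most $3/2$. So it is strongly monotone on $C$.

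No other three-point formula could give a nonmonotone family that is quasimonotone on $C$ in every dimension. Let $F_m$ be defined by any fixed such formula with zero boundary values. For $x,y\in[0,1]^m$, put $a=(x,0,y)$ and $b=(y,0,x)$. Then

$$\langle F_{2m+1}b,b-a\rangle=-\langle F_{2m+1}a,b-a\rangle=\langle F_mx-F_my,x-y\rangle.$$

So quasimonotonicity on $[0,1]^{2m+1}$ implies monotonicity on $[0,1]^m$.

## 8. Final remark.

For operators that are quasimonotone on the whole space, the interaction graph limits how far monotonicity can fail. The value $\Delta=\infty$ forces monotonicity. In finite dimension, $\Delta\ge4$ rules out spurious zeros for $C^\infty$ operators, and so does the absence of a full cut for analytic operators without zero components ($m\ge2$). Within these classes, Algorithm 3.3 needs no assumption on the zeros.

Example 7.3 shows that spurious zeros return under finite smoothness. We have not determined whether a large finite $\Delta$, together with $S_D\ne\emptyset$, still guarantees convergence of the algorithm in that case.
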